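\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper, total={6.25in, 9.49in}]{geometry}

\def\Z{\mathbb Z}
\newcommand{\ol}{\overline}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Prefix-bounded matrices, one entry at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Borsik, Frank, Madarasi, and Tak\'acs characterized, by four families of inequalities, when there is an integer matrix meeting given bounds on its row and column prefix sums, its entries, and its total sum.
  They deduced this once from the theory of generalized polymatroids and once from Hoffman's circulation theorem.

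  We give a short proof that relies on no earlier result.
  A single use of submodularity shows that any entry can be fixed at an integer value without violating the inequalities.
  When all entries are fixed, the inequalities say that the resulting matrix is a solution.
  Infinite bounds need no separate treatment.
\end{abstract}

\section{Introduction}

An {\bf alternating sign matrix} (ASM) is a square matrix with entries $0$ and $\pm1$ in which the non-zero entries of every row and column read $+1,-1,\dots,-1,+1$.
Equivalently, it is a square matrix in which every initial part, or prefix, of a row or column sums to $0$ or $1$, and every full row and column sums to $1$.

These matrices go back to Mills, Robbins, and Rumsey~\cite{MRR}, and their convex hull was determined by Behrend and Knight~\cite{BK} and by Striker~\cite{Striker}.
Brualdi and Dahl~\cite{BD24} asked which $(0,\pm1)$-matrices can be turned into an ASM by erasing non-zero entries.
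Borsik, Frank, Madarasi, and Tak\'acs~\cite{BFMT} answered this question through a much more general result.
They allow arbitrary bounds on each prefix sum, on each entry, and on the total sum, and characterize when an integer matrix meets all of them.
This is Theorem~5.6 of their paper and Theorem~\ref{thm:main} below.
More recently, Madarasi~\cite{Madarasi} applied such prefix-bounded matrices to symmetry classes of ASMs, and Ernst et al.~\cite{Ernst} solved two particular ASM completion problems using the Frobenius--K\H onig theorem.

We know of two proofs of the full theorem, both in~\cite{BFMT}.
The first identifies the strong pairs bordering two generalized polymatroids (g-polymatroids).
It then applies the non-emptiness criterion for weak pairs, the formula for the intersection with a box, and the discrete separation theorem~\cite{Frank82}.
The second constructs a network, shows that its circulations correspond to the matrices, applies Hoffman's theorem~\cite{Hoffman}, and evaluates four kinds of cuts.
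In both, the existence of the matrix comes from a quoted theorem.

\medskip

Our starting point is that the entry bounds make the statement strong enough to be proved by induction.
Prescribing an entry just means making its two bounds equal, so a partly filled matrix is another instance of the same problem.
It is therefore enough to find a value for \emph{one} entry that keeps the inequalities valid.
Each inequality involving that entry bounds the value from above or from below, and submodularity shows that no lower bound exceeds an upper bound.
No polyhedra, circulations, augmenting paths, or duality theorems are needed.
On the other hand, the network of~\cite{BFMT} gives a fast algorithm, which is not an aim here.

The technique has well-known precedents.
Tightening constraints while preserving a submodular condition is the idea of Rado's proof of Hall's theorem~\cite{Rado}.
Closest to our argument are the submodular proof of Hoffman's theorem and the inductive proof of the discrete separation theorem, for which see Frank's book~\cite{Frank11}.
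Comparing all lower bounds on a variable with all upper bounds is the step of Fourier--Motzkin elimination.
The extra element $s_0$ below is a standard device, used also in the proof of Theorem~4.3 in~\cite{BFMT}, and our function $d$ agrees with the cut function of the network in Section~7 of that paper.
The contribution of this note is to run the induction on the inequalities of the theorem themselves, which removes both the reduction and the theorem to which one reduces.

\medskip

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:PBM} states the theorem, and Section~\ref{sec:proof} proves it.
Section~\ref{sec:special}, which is not needed for the proof, treats two special classes.

\subsection{Preliminaries}\label{sec:prelim}

We keep the notation of~\cite{BFMT}.
Let $[n]\coloneqq\{1,\dots,n\}$ and $S\coloneqq[m]\times[n]$.
An $m\times n$ matrix is a function on $S$.
We write $\widetilde x(X)\coloneqq\sum[x(s):s\in X]$, and $\ol X\coloneqq S-X$ for $X\subseteq S$.
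Empty sums are $0$.

Throughout, a {\bf lower bound} belongs to $\Z\cup\{-\infty\}$ and an {\bf upper bound} belongs to $\Z\cup\{+\infty\}$.
Given finitely many of each, some integer satisfies them all as soon as no lower bound exceeds an upper bound.

A function $h$ from the subsets of a finite set $V$ to $\Z\cup\{+\infty\}$ is {\bf submodular} if
\[
  h(Y)+h(Z)\geq h(Y\cap Z)+h(Y\cup Z)
\]
for all $Y,Z\subseteq V$.
Sums of submodular functions are submodular.
We need only one example.

\begin{claim}\label{cl:two}
  For distinct $v,w\in V$ and bounds $l\leq u$, the following function is submodular:
  \[
    h(Y)\coloneqq
    \begin{cases}
      u & \text{if } v\in Y,\ w\notin Y,\\
      -l & \text{if } v\notin Y,\ w\in Y,\\
      0 & \text{otherwise.}
    \end{cases}
  \]
\end{claim}
\begin{proof}
  We may assume that $Y,Z\subseteq\{v,w\}$.
  If one set contains the other, then the two sides of the submodular inequality coincide.
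  Otherwise the sets are $\{v\}$ and $\{w\}$, and the inequality reads $u-l\geq0$.
\end{proof}

\section{Prefix-bounded matrices}\label{sec:PBM}

For $s=(i,j)\in S$, the {\bf horizontal} and {\bf vertical prefixes} ending at $s$ are $P^1_s\coloneqq\{i\}\times[j]$ and $P^2_s\coloneqq[i]\times\{j\}$.
Let $\Phi^1\leq\Gamma^1$, $\Phi^2\leq\Gamma^2$, and $f\leq g$ be lower and upper bound functions on $S$, and let $\alpha\leq\beta$ be a lower and an upper bound.
An integer matrix $x$ is {\bf prefix-bounded} if
\begin{equation}\label{eq:prefix}
  \Phi^k(s)\leq\widetilde x(P^k_s)\leq\Gamma^k(s)\qquad(s\in S,\ k=1,2).
\end{equation}
We call it {\bf feasible} if, moreover, $f\leq x\leq g$ and $\alpha\leq\widetilde x(S)\leq\beta$.

A {\bf segment} is a non-empty set of consecutive positions in a row or a column.
Each $X\subseteq S$ is partitioned by its maximal horizontal segments $\{(i,j),\dots,(i,j')\}$, and also by its maximal vertical segments $\{(i,j),\dots,(i',j)\}$.
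Summing over the former in the first line and over the latter in the second, put
\begin{equation}\label{eq:pb}
  \begin{aligned}
    p^*_1(X)&\coloneqq\sum\,[\Phi^1(i,j')-\Gamma^1(i,j-1)], &
    b^*_1(X)&\coloneqq\sum\,[\Gamma^1(i,j')-\Phi^1(i,j-1)],\\
    p^*_2(X)&\coloneqq\sum\,[\Phi^2(i',j)-\Gamma^2(i-1,j)], &
    b^*_2(X)&\coloneqq\sum\,[\Gamma^2(i',j)-\Phi^2(i-1,j)],
  \end{aligned}
\end{equation}
where a value with row or column index $0$ is read as $0$.

\begin{theorem}[Borsik, Frank, Madarasi, and Tak\'acs~\cite{BFMT}]\label{thm:main}
  A feasible matrix exists if and only if all $X_1,X_2\subseteq S$ satisfy
  \begin{gather}
    p^*_1(X_1)+\widetilde f(X_2-X_1)\leq b^*_2(X_2)+\widetilde g(X_1-X_2),\label{eq:a}\\
    p^*_2(X_2)+\widetilde f(X_1-X_2)\leq b^*_1(X_1)+\widetilde g(X_2-X_1),\label{eq:b}\\
    b^*_1(X_1)+b^*_2(X_2)+\widetilde g(\ol{X_1}\cap\ol{X_2})-\widetilde f(X_1\cap X_2)\geq\alpha,\label{eq:c}\\
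    p^*_1(X_1)+p^*_2(X_2)+\widetilde f(\ol{X_1}\cap\ol{X_2})-\widetilde g(X_1\cap X_2)\leq\beta.\label{eq:d}
  \end{gather}
\end{theorem}

\section{Prefix-bounded matrices and submodular functions}\label{sec:proof}

\subsection{The slack function}

We first write the four conditions as one.
Add a new element $s_0$ to $S$ to obtain $S_0$, and set $f(s_0)\coloneqq-\beta$ and $g(s_0)\coloneqq-\alpha$.
Every subset of $S_0$ is uniquely of the form $X$ or $S_0-X$ with $X\subseteq S$, so we may define, for $k=1,2$,
\begin{equation}\label{eq:bk}
  b_k(X)\coloneqq b^*_k(X),\qquad b_k(S_0-X)\coloneqq-p^*_k(X).
\end{equation}
The {\bf slack} of a pair $Y=(Y_1,Y_2)$ of subsets of $S_0$ is
\[
  d(Y)\coloneqq b_1(Y_1)+b_2(S_0-Y_2)+\widetilde g(Y_2-Y_1)-\widetilde f(Y_1-Y_2).
\]
Each term, taken with its sign, lies in $\Z\cup\{+\infty\}$.
Substituting
\[
  Y=(S_0-X_1,\,S_0-X_2),\quad (X_1,\,X_2),\quad (X_1,\,S_0-X_2),\quad (S_0-X_1,\,X_2)
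\]
into $d(Y)\geq0$ gives \eqref{eq:a}, \eqref{eq:b}, \eqref{eq:c}, and \eqref{eq:d}, respectively.
Thus the condition of Theorem~\ref{thm:main} is exactly $d\geq0$.

We regard a pair as a subset of two disjoint copies of $S_0$, so that intersections and unions of pairs are taken componentwise.

\begin{lemma}\label{lem:sub}
  For any bounds $f\leq g$, the slack function is submodular.
\end{lemma}
\begin{proof}
  For $s\in S$, let $s^1$ be the next position in its row and $s^2$ the next position in its column, taking $s_0$ when there is none.
  For $X\subseteq S$, the position $s$ ends a maximal segment of $X$ in direction $k$ precisely when $s\in X$ and $s^k\notin X$.
  It immediately precedes one precisely when $s\notin X$ and $s^k\in X$.
  Hence, for both $W=X$ and $W=S_0-X$, definitions \eqref{eq:pb} and~\eqref{eq:bk} give
  \[
    b_k(W)=\sum\,[\Gamma^k(s):s\in S\cap W,\ s^k\notin W]-\sum\,[\Phi^k(s):s\in S-W,\ s^k\in W].
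  \]
  So $d$ is a sum of functions as in Claim~\ref{cl:two}.
  The bounds $\Phi^k(s)\leq\Gamma^k(s)$ give one on the elements $s$ and $s^k$ of the $k$-th copy, and the bounds $f(s)\leq g(s)$ give one on the two copies of $s\in S_0$.
\end{proof}

\subsection{A proof of Theorem~\ref{thm:main} via fixing entries}

\begin{lemma}\label{lem:fix}
  Suppose that $d\geq0$, and let $s\in S$.
  Then there is an integer $c$ with $f(s)\leq c\leq g(s)$ such that all slacks remain non-negative when $f(s)$ and $g(s)$ are both replaced by $c$.
\end{lemma}
\begin{proof}
  Let $e$ be the slack function obtained by replacing $f(s)$ and $g(s)$ by $0$.
  If we replace them by $c$ instead, the slack of a pair $Y$ becomes
  \[
    \begin{cases}
      e(Y)-c & \text{if } s\in Y_1-Y_2,\\
      e(Y)+c & \text{if } s\in Y_2-Y_1,\\
      e(Y)=d(Y) & \text{otherwise.}
    \end{cases}
  \]
  We therefore need an integer $c$ with
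  \[
    f(s)\leq c\leq g(s)\qquad\text{and}\qquad -e(Z)\leq c\leq e(Y)
  \]
  for all pairs $Y,Z$ such that $s\in Y_1-Y_2$ and $s\in Z_2-Z_1$.

  It suffices to check that none of these lower bounds exceeds an upper bound.
  We have $f(s)\leq g(s)$ by assumption, while $f(s)\leq e(Y)$ and $-e(Z)\leq g(s)$ are the inequalities $d(Y)\geq0$ and $d(Z)\geq0$.
  Finally, $s$ lies in neither component of $Y\cap Z$ and in both components of $Y\cup Z$.
  Thus Lemma~\ref{lem:sub}, applied to $e$, yields
  \[
    e(Y)+e(Z)\geq e(Y\cap Z)+e(Y\cup Z)=d(Y\cap Z)+d(Y\cup Z)\geq0,
  \]
  that is, $-e(Z)\leq e(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For necessity, let $x$ be feasible.
  The sum over a segment is the difference of two prefix sums, the second possibly empty, so
  \begin{equation}\label{eq:sandwich}
    p^*_k(X)\leq\widetilde x(X)\leq b^*_k(X)\qquad(X\subseteq S,\ k=1,2).
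  \end{equation}
  Hence $\widetilde x(X_1\cup X_2)$ lies between the two sides of~\eqref{eq:a}, and also between those of~\eqref{eq:b}.
  Inequalities \eqref{eq:c} and~\eqref{eq:d} follow by bounding each term on the right of
  \[
    \widetilde x(S)=\widetilde x(X_1)+\widetilde x(X_2)+\widetilde x(\ol{X_1}\cap\ol{X_2})-\widetilde x(X_1\cap X_2).
  \]

  For sufficiency, apply Lemma~\ref{lem:fix} to the positions of $S$ one after another.
  This produces an integer matrix $x$ with $f\leq x\leq g$ such that \eqref{eq:a}--\eqref{eq:d} hold with $x$ in place of both $f$ and $g$.
  Taking $X_1$ or $X_2$ empty in \eqref{eq:a} and~\eqref{eq:b} gives~\eqref{eq:sandwich}, which for $X=P^k_s$ is~\eqref{eq:prefix}.
  Taking both sets empty in \eqref{eq:c} and~\eqref{eq:d} gives $\alpha\leq\widetilde x(S)\leq\beta$.
  So $x$ is feasible.
\end{proof}

\begin{remark}
  The same argument proves the integer form of the more general Theorem~4.3 in~\cite{BFMT}.
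  There $S$ is any finite set and each $(p^*_k,b^*_k)$ is a strong pair.
  This means that $b^*_k$ and $-p^*_k$ are submodular, vanish on $\emptyset$, and satisfy
  \[
    b^*_k(X)-p^*_k(X')\geq b^*_k(X-X')-p^*_k(X'-X)\qquad(X,X'\subseteq S).
  \]
  These three inequalities are the submodular inequality for $b_k$ when $s_0$ lies in neither, both, or exactly one of the two sets.
  So Lemma~\ref{lem:sub} remains true, and \eqref{eq:a}--\eqref{eq:d} characterize the existence of an integer vector $x$ satisfying \eqref{eq:sandwich}, $f\leq x\leq g$, and $\alpha\leq\widetilde x(S)\leq\beta$.
  $\bullet$
\end{remark}

\section{Special classes of prefix-bounded matrices}\label{sec:special}

\subsection{Alternating sign matrices}

The proof of necessity did not use the integrality of $x$.
Given a real matrix, we may therefore take the floors and ceilings of its own sums as the bounds in Theorem~\ref{thm:main}.
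This gives a familiar rounding property, compare Doerr et al.~\cite{DFKO}.

\begin{corollary}\label{cor:round}
  For every real matrix $y$, there is an integer matrix $x$ such that $\lfloor\widetilde y(X)\rfloor\leq\widetilde x(X)\leq\lceil\widetilde y(X)\rceil$ whenever $X$ is a prefix, a single position, or $S$.
  \qed
\end{corollary}

A {\bf $\boldsymbol r$-regular ASM} is a square $(0,\pm1)$-matrix whose prefix sums lie between $0$ and $r$ and whose rows and columns sum to $r$.
The next statement was conjectured by Brualdi and Dahl~\cite{BD23} and proved in~\cite{BFMT} using total unimodularity.
It follows from Corollary~\ref{cor:round} by the usual argument of splitting off one summand, as in Baum and Trotter~\cite{BT}.

\begin{corollary}
  For $r\geq1$, every $r$-regular ASM is the sum of $r$ ASMs with pairwise disjoint supports.
\end{corollary}
\begin{proof}
  The case $r=1$ is trivial.
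  Let $A$ be $r$-regular with $r\geq2$, and apply Corollary~\ref{cor:round} to $A/r$.
  The resulting matrix $x$ is an ASM with $x(s)\in\{0,A(s)\}$ for all $s$.
  A prefix sum of $x$ is $0$ if that of $A$ is $0$, and it is $1$ if that of $A$ is $r$.
  Hence $A-x$ is $(r-1)$-regular, its support avoids that of $x$, and induction applies.
\end{proof}

\subsection{Feasible circulations}

Hoffman's theorem, which the second proof in~\cite{BFMT} takes as given, is itself a special case of Theorem~\ref{thm:main}.
Take a digraph on $[n]$ with bounds on its arcs, without loss of generality with no loops or parallel arcs.
For $i\neq j$, let $f(i,j)$ and $g(i,j)$ be the bounds of the arc $ij$, or $0$ if there is no such arc.
Require every full row and column to sum to $0$, and let all other bounds be infinite.
The off-diagonal parts of the feasible matrices are then exactly the integer circulations within the bounds.

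Among \eqref{eq:a}--\eqref{eq:d}, only \eqref{eq:a} and~\eqref{eq:b} with $X_1=I\times[n]$ and $X_2=[n]\times I$, where $I\subseteq[n]$, can be free of infinite terms.
They say that the lower bounds of the arcs crossing a cut in one direction add up to at most the upper bounds of the arcs crossing it in the other, which is Hoffman's condition.
So Section~\ref{sec:proof} also proves the theorem on which the circulation proof rests.

\end{document}
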